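\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\mL}{\widehat m}
\newcommand{\mH}{\widetilde m}

\begin{document}

\title{On sharp and pathwise robustness of the Lotka--Nagaev and Harris estimators for the offspring mean of a Galton--Watson process}
\author{Claude}
\date{Autonomous unpublished manuscript}
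\maketitle

\begin{abstract}
Schuhmacher, Sturm and Z\"ahle described the sets of supercritical offspring laws on which the Lotka--Nagaev estimator is qualitatively robust. We make their theorem quantitative and remove the supercriticality assumption. On a class of laws with a prescribed modulus of integrability $w$ and with mass at $1$ bounded away from one, the worst effect of a perturbation of size $\delta$ on the law of the estimator is of exact order $\sqrt{w(\delta)}$. The bound is uniform across criticality. It holds for the entire sequence of estimates in the supremum norm, and also for the Harris maximum likelihood estimator. For both estimators we deduce necessary and sufficient conditions for robustness on an arbitrary set of laws with finite means, and for uniform robustness on any such set that is tight or convex.
\end{abstract}

\section{Introduction}

Let $\mu$ be a probability measure on $\N_0=\{0,1,2,\ldots\}$ with mean $m_\mu$, and let $Z=(Z_n)_{n\in\N_0}$ be a Galton--Watson process with offspring law $\mu$. Thus $Z_0=1$ and, given the past, $Z_{n+1}$ is a sum of $Z_n$ independent variables with law $\mu$; see \cite{AN}. The two classical estimators of $m_\mu$ are
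$$
 \mL_n:=\frac{Z_n}{Z_{n-1}}\qquad\text{and}\qquad
 \mH_n:=\frac{Z_1+\cdots+Z_n}{Z_0+\cdots+Z_{n-1}},\qquad n\in\N,
$$
where $0/0:=0$. The first goes back to Lotka \cite{Lotka} and Nagaev \cite{Nagaev}. The second is the maximum likelihood estimator of Harris \cite{Harris}.

Following Hampel \cite{Hampel}, one calls a sequence of estimators qualitatively robust on a set $\cN$ of offspring laws if the laws of the estimators are equicontinuous functions of $\mu\in\cN$. Schuhmacher, Sturm and Z\"ahle \cite[Theorem 2.4 and Corollary 2.10]{SSZ} studied this property for $(\mL_n)$, assuming $1<m_\mu<\infty$ for all $\mu\in\cN$. They proved that robustness is equivalent to $\cN$ being locally uniformly integrating. They also proved that the robustness is uniform if $\cN$ is uniformly integrating and $\inf_{\mu\in\cN}m_\mu>1$. To our knowledge this is the best available result on the problem. It provides no rate, it concerns one generation at a time, and its condition for uniform robustness is only sufficient. The Harris estimator is not treated there.

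The role of locally uniformly integrating sets in robust statistics was identified by Z\"ahle \cite{Z} and explored further in \cite{KSZ}. Other notions of robustness for dependent data are discussed in \cite{BFY}, and estimators designed to resist outliers in branching processes in \cite{GMP,SAY}. For plug-in estimators based on i.i.d.\ samples there are quantitative results, for example those of Wang, Xu and Ma \cite{WXM}. In that setting one compares two samples of the same size. In a branching process a perturbation of $\mu$ also changes the sample size, and this change accumulates over the generations. Near criticality it can accumulate for an arbitrarily long time before the population either dies out or becomes large.

Our first result determines the order of the modulus of continuity in spite of this effect. It is the square root of the modulus of continuity of $\mu\mapsto m_\mu$, on classes defined by an essentially arbitrary integrability constraint. For instance, a bound on the $p$th moment leads to the H\"older exponent $(p-1)/(2p)$. The upper bound comes from a coupling under which the estimates are close in all generations simultaneously. Our second result characterizes robustness and uniform robustness without any assumption of supercriticality. Uniform integrability is needed precisely where the survival probability is bounded away from zero. The only further obstruction occurs at the Dirac measure $\delta_1$, and it affects only the Lotka--Nagaev estimator.

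\section{Main results and discussion}

Let $\cP$ be the set of probability measures on $\N_0$, and $\cP_1$ the subset of those with finite mean. The total variation distance $\dtv(\mu,\nu)=\sup_A|\mu[A]-\nu[A]|$ metrizes weak convergence on $\cP$, which we denote by $\to$. We write $\mu(k):=\mu[\{k\}]$ and $\bar\mu(k):=\sum_{l>k}\mu(l)$. The law of $Z$ is $\pr^\mu$, and $s_\mu:=\pr^\mu[Z_n>0\text{ for all }n]$ is the survival probability. The Prohorov distance of two laws on $\R_+$ is
$$
 \rho(P,Q):=\inf\{\varepsilon>0: P[A]\le Q[A^\varepsilon]+\varepsilon\text{ for all Borel sets }A\},
$$
where $A^\varepsilon$ is the closed $\varepsilon$-neighbourhood of $A$.

Throughout, $e=(e_n)$ stands for either $\mL=(\mL_n)$ or $\mH=(\mH_n)$. For $\mu,\nu\in\cP$ put
$$
 \rho_e(\mu,\nu):=\sup_{n\in\N}\rho\big(\pr^\mu\circ e_n^{-1},\pr^\nu\circ e_n^{-1}\big).
$$
Let $\rho_e^*(\mu,\nu)$ be the infimum of all $\varepsilon>0$ for which there is a coupling $(Z,Z')$ of $\pr^\mu$ and $\pr^\nu$ with
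$$
 \pr\Big[\sup_{n\in\N}|e_n(Z)-e_n(Z')|>\varepsilon\Big]\le\varepsilon .
$$
Then $\rho_e\le\rho_e^*\le1$. Both distances satisfy the triangle inequality; for $\rho_e^*$ this follows by gluing couplings.

\begin{definition}
The sequence $e$ is \emph{robust} on $\cN\subset\cP_1$ if, for each $\mu\in\cN$ and $\varepsilon>0$, some $\delta>0$ satisfies
$$
 \nu\in\cN,\quad \dtv(\mu,\nu)\le\delta\quad\Longrightarrow\quad\rho_e(\mu,\nu)\le\varepsilon.
$$
It is \emph{uniformly robust} if one $\delta$ serves all $\mu\in\cN$. Replacing $\rho_e$ by $\rho_e^*$ defines \emph{pathwise robustness} and \emph{uniform pathwise robustness}.
\end{definition}

The first two notions are those of \cite{SSZ}. The pathwise notions also control joint laws of the estimates, and statistics such as their running maxima or moving averages.

A set $\cN\subset\cP_1$ is \emph{uniformly integrating} if $\sup_{\mu\in\cN}\sum_{k>\ell}k\mu(k)\to0$ as $\ell\to\infty$. We measure this property by the function
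$$
 w_\mu(u):=\sum_{k=0}^\infty\min\{u,\bar\mu(k)\},\qquad u\in[0,1],
$$
which is the integral of the quantile function of $\mu$ over $[1-u,1]$. In particular $w_\mu(1)=m_\mu$. By an \emph{envelope} we mean a continuous, concave, nondecreasing function $w:[0,1]\to\R_+$ with $w(0)=0$ and $w(1)\ge3$. For $a\in(0,1]$ we set
$$
 \cN(w,a):=\{\mu\in\cP_1: w_\mu\le w,\ \mu(1)\le1-a\}.
$$

\begin{remark}\label{rem:env}
A set $\cN$ is uniformly integrating if and only if some envelope dominates $w_\mu$ for all $\mu\in\cN$. Indeed, for a uniformly integrating set one may take
$$
 w(u)=3u+\inf_{\ell\in\N_0}\Big(\ell u+\sup_{\mu\in\cN}\sum_{k\ge\ell}\bar\mu(k)\Big).
$$
The converse follows from $\sum_{k>\ell}k\mu(k)=w_\mu(\bar\mu(\ell))$ and $\bar\mu(\ell)\le w(1)/\ell$.
\end{remark}

Here is our first main result.

\begin{theorem}\label{thm:rate}
Let $e$ be the Lotka--Nagaev or the Harris estimator, and let $a\in(0,1]$.
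\begin{itemize}
\item[(i)] For each $M\ge1$ there is a constant $C=C(M,a)$ with the following property. If $\mu,\nu\in\cP_1$ satisfy $m_\mu,m_\nu\le M$ and $\mu(1),\nu(1)\le1-a$, then
$$
 \rho_e^*(\mu,\nu)\le C\sqrt{w_\mu(\delta)+w_\nu(\delta)},\qquad\text{where }\delta=\dtv(\mu,\nu).
$$
\item[(ii)] For every envelope $w$ and every $\delta\in(0,1]$,
$$
 \tfrac1{18}\min\big\{1,\sqrt{w(\delta)}\big\}\le\sup\rho_e(\mu,\nu)\le\sup\rho_e^*(\mu,\nu)\le C\sqrt{w(\delta)}.
$$
The suprema run over $\mu,\nu\in\cN(w,a)$ with $\dtv(\mu,\nu)\le\delta$, and $C$ depends only on $w(1)$ and $a$. The lower bound persists if only laws with mean at least $2$ are admitted.
\end{itemize}
\end{theorem}

For the pairs in (ii) we have $m_\mu-m_\nu=\sum_k(\bar\mu(k)-\bar\nu(k))\le w(\delta)$, and the means of the pair used for the lower bound differ by at least $w(\delta)/12$. So $w$ is, up to constants, the modulus of continuity of the mean on $\cN(w,a)$.

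The characterization of robustness uses the following weakening of uniform integrability.

\begin{definition}
A set $\cN\subset\cP_1$ is \emph{essentially uniformly integrating} if $\{\mu\in\cN:s_\mu\ge\varepsilon\}$ is uniformly integrating for every $\varepsilon>0$. It is \emph{locally [essentially] uniformly integrating} if every sequence in $\cN$ with a weak limit in $\cN$ forms an [essentially] uniformly integrating set.
\end{definition}

We also need two conditions on the behaviour of $\cN$ near $\delta_1$.
\begin{itemize}
\item[(B)] For every $\varepsilon>0$ there is $\delta>0$ such that $\mu(0)\le\varepsilon\bar\mu(1)$ for all $\mu\in\cN$ with $\mu(1)\ge1-\delta$.
\item[(B$^*$)] There is $\delta>0$ such that $\mu(1)\le1-\delta$ for all $\mu\in\cN\setminus\{\delta_1\}$.
\end{itemize}
Condition (B) says that, close to $\delta_1$, having no child is much less likely than having several.

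\begin{theorem}\label{thm:char}
Let $\cN$ be an arbitrary subset of $\cP_1$.
\begin{itemize}
\item[(i)] The Harris estimator is robust on $\cN$ if and only if $\cN$ is locally essentially uniformly integrating. In that case it is pathwise robust.
\item[(ii)] The Lotka--Nagaev estimator is robust on $\cN$ if and only if $\cN$ is locally essentially uniformly integrating and, in case $\delta_1\in\cN$, satisfies {\rm(B)}. The same statement holds for pathwise robustness with {\rm(B$^*$)} in place of {\rm(B)}.
\item[(iii)] Suppose that $\cN$ is tight or convex. The Harris estimator is uniformly robust on $\cN$ if and only if $\cN$ is essentially uniformly integrating, and in that case it is uniformly pathwise robust. The Lotka--Nagaev estimator is uniformly robust on $\cN$ if and only if $\cN$ is essentially uniformly integrating and satisfies {\rm(B)}. The same statement holds for its uniform pathwise robustness with {\rm(B$^*$)} in place of {\rm(B)}.
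\end{itemize}
\end{theorem}

\begin{remark}\label{rem:tight}
Every set with bounded means is tight. So is every essentially uniformly integrating set, by Lemma \ref{lem:cont}(iii). Hence the conditions in Theorem \ref{thm:char}(iii) are sufficient for every $\cN$. Their necessity does require an assumption, since the discrete set $\{\delta_k:k\ge2\}$ trivially has all the robustness properties. We do not characterize uniform robustness on sets that are neither tight nor convex. Both theorems extend to several ancestors; see Section \ref{sec:z0}.
\end{remark}

\begin{example}
Let $p>1$ and $L\ge3^p$, and consider all laws with $\sum_kk^p\mu(k)\le L$ and $\mu(1)\le1-a$. H\"older's inequality gives $w_\mu(u)\le L^{1/p}u^{1-1/p}$. The two laws constructed in Section \ref{sec:proofs} for the envelope $3u^{1-1/p}$ have $p$th moments at most $2^p+3^{p-1}\le L$. On this class the modulus of continuity of either estimator is therefore of exact order $\delta^{(p-1)/(2p)}$. In the same way, the order is $\delta^{1/2}$ if the moment bound is replaced by support in $\{0,\ldots,L\}$ with $L\ge3$.
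\end{example}

\begin{example}
For binary branching, $\mu_p=(1-p)\delta_0+p\delta_2$, we obtain $\rho_e^*(\mu_p,\mu_{p'})\le C|p-p'|^{1/2}$ for all $p,p'\in[0,1]$. Uniform robustness on this whole family is asserted in \cite[Example 2.6]{SSZ}, although the theorem proved there applies only to ranges $p\ge p_0>1/2$. Our bound confirms the assertion.
\end{example}

\begin{example}
The laws $(1-\frac1j)\delta_0+\frac1j\delta_{2j}$, $j\in\N$, form a tight set and all have mean $2$. The set is not uniformly integrating. But the $j$th law has survival probability at most $1/j$, so both estimators are uniformly pathwise robust. Thus the sufficient condition of \cite{SSZ} is not necessary, even among tight sets with means bounded away from $1$.
\end{example}

\begin{example}
The laws $t\delta_0+(1-3t)\delta_1+2t\delta_2$, $0<t\le1/3$, are supercritical and have a common finite support, but they violate (B). On this family the Harris estimator is uniformly robust and the Lotka--Nagaev estimator is not. In particular, for $e=\mL$ the constant in Theorem \ref{thm:rate} must depend on $a$.
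\end{example}

The results of \cite{SSZ} quoted in the introduction are contained in the following special case.

\begin{corollary}
Let $\cN\subset\cP_1$ with $m_\mu>1$ for all $\mu\in\cN$. For either estimator, robustness and pathwise robustness on $\cN$ are both equivalent to $\cN$ being locally uniformly integrating. If $\cN$ is uniformly integrating and $\inf_{\mu\in\cN}m_\mu>1$, then both estimators are uniformly pathwise robust.
\end{corollary}

\begin{proof}
We have $\delta_1\notin\cN$. By Lemma \ref{lem:cont}(ii), the survival probabilities are bounded away from zero along every sequence converging in $\cN$. So the first claim follows from Theorem \ref{thm:char}(i) and (ii). In a uniformly integrating set, $\mu_j\to\delta_1$ implies $m_{\mu_j}\to1$. The assumptions of the second claim therefore imply (B$^*$), and Theorem \ref{thm:char}(iii) applies.
\end{proof}

Let us describe the proof. We compare each of two nearby offspring laws with a smaller law of bounded support, so that one population is contained in the other. Monotone couplings of this kind are classical; see \cite{MM} for their use in studying the martingale limit as a function of a parameter. The direct contribution of the additional children is handled by a maximal inequality. It produces the square root, just as in the familiar comparison of the Prohorov and Kantorovich distances.

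The main work concerns the difference of the two sample sizes. While the populations are small they coincide with high probability, and once they are very large both estimates are accurate. In between, we control the share of additional individuals on dyadic scales. Here we use the exchangeability argument that makes the frequency of a neutral type a martingale in population genetics. An occupation estimate that is uniform across criticality allows us to sum the errors over all generations.

Section \ref{sec:aux} contains this estimate and some other lemmas. The coupling is analysed in Section \ref{sec:coupling}, and the two theorems are proved in Section \ref{sec:proofs}.

\section{Auxiliary estimates for Galton--Watson processes}\label{sec:aux}

We use the following facts from \cite[Chapter I]{AN}. The extinction probability $q_\mu=1-s_\mu$ is the smallest $x\in[0,1]$ with $f_\mu(x)\le x$, where $f_\mu$ is the generating function of $\mu$, and $f_\mu(q_\mu)=q_\mu$. If $\mu\ne\delta_1$, then $s_\mu>0$ is equivalent to $m_\mu>1$, and $Z_n\to\infty$ almost surely on survival. If $q_\mu>0$, the process conditioned on extinction is a Galton--Watson process with offspring law $\mu^\circ(k)=\mu(k)q_\mu^{k-1}$, whose mean is at most $1$.

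We number the individuals generation by generation. That is, we take an i.i.d.\ sequence $(X_i)_{i\in\N}$ with law $\mu$ and put
\begin{equation}\label{eq:bfs}
 T_n:=\sum_{l<n}Z_l,\qquad I_n:=\{T_n+1,\ldots,T_n+Z_n\},\qquad Z_{n+1}:=\sum_{i\in I_n}X_i .
\end{equation}
Then $\mH_n=\overline X_{T_n}$, where $\overline V_l:=(V_1+\cdots+V_l)/l$ for any sequence $(V_i)$. For integrable i.i.d.\ variables these averages form a reverse martingale, so Doob's inequality gives
\begin{equation}\label{eq:doob}
 \pr\Big[\sup_{l\ge\ell}|\overline V_l|>\varepsilon\Big]\le\varepsilon^{-p}\,\ex|\overline V_\ell|^p,\qquad p\in\{1,2\},\ \ell\in\N,\ \varepsilon>0.
\end{equation}

\begin{lemma}\label{lem:cont}
Let $\mu_j\to\mu$ in $\cP$, and let $\cN\subset\cP_1$.
\begin{itemize}
\item[(i)] For each $n$, the laws of $(Z_1,\ldots,Z_n)$ converge in total variation. If $s_\mu=0$, then $\pr^{\mu_j}\to\pr^\mu$ in total variation.
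\item[(ii)] We have $\limsup_js_{\mu_j}\le s_\mu$. If $1<m_\mu\le\infty$, then $\liminf_js_{\mu_j}>0$.
\item[(iii)] If $\cN$ is essentially uniformly integrating, then it is tight.
\item[(iv)] Condition {\rm(B)} holds if and only if $s_{\nu_j}\to1$ for every sequence $(\nu_j)$ in $\cN$ with $\nu_j\to\delta_1$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The probability of a given finite trajectory is a polynomial in finitely many of the numbers $\mu(k)$. The same is true of an infinite trajectory that is eventually zero, and these form a countable set of full $\pr^\mu$-measure if $s_\mu=0$. Both claims now follow from Scheff\'e's lemma.

(ii) The map $\mu\mapsto s_\mu=\inf_n\pr^\mu[Z_n>0]$ is an infimum of continuous functions. If $m_\mu>1$, choose $x<1$ with $f_\mu(x)<x$. For large $j$ we have $f_{\mu_j}(x)<x$, and hence $s_{\mu_j}\ge1-x$.

(iii) Otherwise there are $c>0$ and $\nu_j\in\cN$ with $\bar\nu_j(j)\ge c$. For large $j$ we get $f_{\nu_j}(1-c/2)\le1-c+(1-c/2)^j\le1-c/2$, so $s_{\nu_j}\ge c/2$. These laws are not uniformly integrating, a contradiction.

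(iv) For $\nu\ne\delta_1$, the inequalities $\nu(0)+\nu(1)x\le f_\nu(x)\le\nu(0)+\nu(1)x+\bar\nu(1)x^2$ yield
$$
 \frac{\nu(0)}{\nu(0)+\bar\nu(1)}\le q_\nu\le\frac{\nu(0)}{\bar\nu(1)},
$$
where the upper bound may be infinite. Since also $s_{\delta_1}=1$, the claim follows.
\end{proof}

The next lemma is a quantitative form of the usual converse to Hampel's theorem; compare \cite[Theorem 5.5]{SSZ}.

\begin{lemma}\label{lem:lower}
If $\mu,\nu\in\cP$ and $1\le m_\nu<m_\mu\le\infty$, then $\rho_e(\mu,\nu)\ge\min\{s_\mu,m_\mu-m_\nu\}$.
\end{lemma}

\begin{proof}
On extinction, $e_n\le1$ for all large $n$. On survival, $e_n$ tends in probability to the offspring mean, finite or not. This is trivial for the law $\delta_1$. For any other law it follows from the law of large numbers, because $Z_n\to\infty$ on survival, $\mH_n=\overline X_{T_n}$, and given $Z_{n-1}=k\ge1$ the estimator $\mL_n$ is distributed as $\overline X_k$.

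Let $0<\gamma<\min\{s_\mu,m_\mu-m_\nu\}$ and choose $c$ with $m_\nu+\gamma<c<m_\mu$. Then $\pr^\mu[e_n\ge c]\to s_\mu$ and $\pr^\nu[e_n\ge c-\gamma]\to0$. Hence $\rho_e(\mu,\nu)\ge\gamma$.
\end{proof}

We come to the occupation estimate. Let $\ex_z$ refer to the process with $z$ ancestors, and put
$$
 G_z(t):=\sum_{n=0}^\infty\ex_z\big[Z_n\one_{\{Z_n\le t\}}\big].
$$

\begin{lemma}\label{lem:green}
Let $M\ge1$ and $a\in(0,1]$. Let $X$ have law $\mu$, where $m_\mu\le M$ and $\mu(1)\le1-a$. There is $C=C(M,a)$ such that
\begin{equation}\label{eq:green}
 \big(1+\ex[(X\wedge y)^2]\big)\,G_z(t)\le C(z+y)\,t\qquad\text{for all }y,z\in\N,\ t\ge y.
\end{equation}
Moreover, for all $t>0$,
\begin{equation}\label{eq:green2}
 G_1(t)\le Ct\qquad\text{and}\qquad\sum_{n=0}^\infty\ex_1\Big[Z_n\,\frac{t^2}{(Z_n\vee t)^2}\Big]\le Ct .
\end{equation}
\end{lemma}

\begin{proof}
Write $f=f_\mu$, $q=q_\mu$ and $h(x)=\sum_{k\ge0}\bar\mu(k)x^k$. Then $h$ is convex and nondecreasing on $[0,1]$, and
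$$
 f(x)-x=(1-x)(1-h(x)).
$$
We have $h(q)=1$ if $q<1$, and $h(q)=m_\mu\le1$ if $q=1$. Fix $x\ne q$ with $1/(4Mt)\le1-x\le1/(2Mt)$, and set
$$
 r:=\min\Big\{|x-q|,\frac1{4y}\Big\},\qquad b:=\sum_{k=1}^yk\,\bar\mu(k).
$$
We claim that
\begin{equation}\label{eq:h}
 |1-h(x)|\ge r\max\{\mu(0),b/4\}.
\end{equation}
If $\mu(0)>0$, then $q>0$. The concave function $1-h$ equals $\mu(0)$ at $0$, is nonnegative at $q$, and vanishes at $q$ if $q<1$. Whether $x<q$ or $x>q$, concavity gives $|1-h(x)|\ge\mu(0)|x-q|/q\ge r\mu(0)$. Next, $|1-h(x)|\ge|h(q)-h(x)|$. The interval between $x$ and $q$ contains an interval of length $r$ with endpoint $x$. Its points $v$ satisfy $v\ge1-3/(4y)$, so $v^{k-1}\ge1/4$ for $1\le k\le y$, and $h'(v)\ge b/4$. This proves \eqref{eq:h}.

Since $\ex_z[x^{Z_n}]\to q^z$, telescoping gives
$$
 q^z-x^z=\sum_{n=0}^\infty\ex_z\big[f(x)^{Z_n}-x^{Z_n}\big],
$$
and all integrands have the same sign. Both $x$ and $f(x)$ are at least $1-M(1-x)\ge1-1/(2t)$. Therefore $|f(x)^k-x^k|\ge\frac k2|f(x)-x|$ for integers $0\le k\le t$. It follows that
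$$
 \frac{|1-h(x)|}{8Mt}\,G_z(t)\le|q^z-x^z|\le\min\{1,z|x-q|\}\le4(z+y)r.
$$
By \eqref{eq:h} we obtain $(\mu(0)+b)G_z(t)\le160M(z+y)t$. Now $\mu(0)+b\ge\mu(0)+\bar\mu(1)\ge a$, and $\ex[(X\wedge y)^2]=\sum_{k<y}(2k+1)\bar\mu(k)\le1+3b$. So $1+\ex[(X\wedge y)^2]\le5(\mu(0)+b)/a$, and \eqref{eq:green} follows.

Taking $y=z=1$ gives the first bound in \eqref{eq:green2}, since $G_1(t)=0$ for $t<1$. By Fubini's theorem the sum in the second bound equals $\int_t^\infty2t^2u^{-3}G_1(u)\,du$, so the second bound follows from the first.
\end{proof}

Finally, a population is unlikely to become large and then lose half of its size.

\begin{lemma}\label{lem:fall}
For every $\mu\in\cP_1$ and every real $k\ge1$,
$$
 \pr^\mu\big[Z_n\ge k\text{ and }Z_{n'}\le k/2\text{ for some }n\le n'\big]\le1/k .
$$
\end{lemma}

\begin{proof}
If $m_\mu\le1$, then $Z$ is a nonnegative supermartingale and reaches $[k,\infty)$ with probability at most $1/k$. If $q:=q_\mu=0$, then $Z$ is nondecreasing. In the remaining case $0<q<1$, and both $1-q^{Z_n}$ and $q^{Z_n}$ are nonnegative martingales. By the first, $[k,\infty)$ is reached with probability at most $(1-q)/(1-q^k)$. By the second, from any state in $[k,\infty)$ the set $[0,k/2]$ is reached with probability at most $q^{k/2}$. The strong Markov property bounds the probability in question by
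$$
 \frac{1-q}{q^{-k/2}-q^{k/2}}\le\frac{1-q}{k\log(1/q)}\le\frac1k.\qedhere
$$
\end{proof}

\section{Pathwise comparison with a bounded offspring law}\label{sec:coupling}

In this section $C$ denotes constants that depend only on $M$ and $a$. It is essential that they do not depend on the bound $y$.

\begin{theorem}\label{thm:coupling}
Let $M\ge1$, $a\in(0,1]$, $y\in\N$ and $\eta>0$. Let $X$ and $B$ be $\N_0$-valued random variables with laws $\mu$ and $\lambda$, where $m_\mu\le M$ and $\mu(1)\le1-a$. Suppose that $B\le X\wedge y$, and that $U:=X-B$ satisfies
\begin{equation}\label{eq:small}
 \ex[U]+y\,\pr[U>0]\le\eta^2.
\end{equation}
Then $\rho_e^*(\mu,\lambda)\le C\eta$ for both estimators.
\end{theorem}

\begin{proof}
As $\rho_e^*\le1$, we may assume $\eta\le a/4$. Then $\lambda(1)\le1-a/2$, so Lemma \ref{lem:green} applies to $\lambda$ as well as to $\mu$.

\medskip\noindent
\emph{Step 1: The coupling.} Let $(X_i,B_i,U_i)$, $i\in\N$, be independent copies of $(X,B,U)$, and define $Z$ by \eqref{eq:bfs}. Put $Y_0:=1$, let $I_n'$ consist of the first $Y_n$ elements of $I_n$, and set $Y_{n+1}:=\sum_{i\in I_n'}B_i$. By induction $Y_n\le Z_n$. Let $\cF_n$ be the $\sigma$-field of the sequence of triples at the stopping time $T_n$. Then $Z_n$ and $Y_n$ are $\cF_n$-measurable, and given $\cF_n$ the triples indexed by $I_n$ are independent copies of $(X,B,U)$. In particular $Y$ has law $\pr^\lambda$.

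We call the individuals in $I_n\setminus I_n'$ \emph{surplus} individuals. Thus $i\in I_n'$ has $U_i$ surplus children, and all children of a surplus individual are surplus. Their number and their share are
$$
 D_n:=Z_n-Y_n,\qquad R_n:=D_n/Z_n .
$$
Put $\xi_i:=B_i-\ex[B]$ and $\sigma^2:=\ex[\xi_1^2]$. Note that $|\xi_i|\le y$ and $\sigma^2\le\ex[(X\wedge y)^2]\le My$. For $j\in\N_0$ define
$$
 k_j:=\frac{2^jy}{\eta},\qquad\tau_j:=\inf\{n:Z_n\ge k_j\},\qquad\theta_j:=2^{j/4}\eta,\qquad t_j:=\theta_jk_{j+1}=2^{1+5j/4}y .
$$
Let $J$ be the smallest integer with $2^J\ge\eta^{-2}$. Then $k_J\ge y/\eta^3$, and $\theta_j\le\sqrt\eta\le1/2$ for $j<J$.

\medskip\noindent
\emph{Step 2: The population sizes.} We show that, outside an event of probability at most $C\eta$, the following statements hold for all $n\in\N_0$:
\begin{itemize}
\item[(a)] $Y_n=Z_n$ if $n\le\tau_0$;
\item[(b)] $Z_n>k_j/2$ if $j\ge0$ and $n\ge\tau_j$;
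\item[(c)] $R_n\le\theta_j$ if $0\le j<J$ and $n\le\tau_{j+1}$;
\item[(d)] $Y_n>k_J/4$ if $n\ge\tau_J$.
\end{itemize}
If (a) fails, then $U_i>0$ for some individual in a generation of size less than $k_0$. This has probability at most $G_1(k_0)\pr[U>0]\le C\eta$, by \eqref{eq:green2} and \eqref{eq:small}. By Lemma \ref{lem:fall}, (b) fails with probability at most $\sum_j1/k_j\le2\eta$.

Let $\zeta$ be the first $n$ at which (a) or (b) is violated, and put $R_n':=R_n\one_{\{n<\zeta\}}$. Then $R_0'=0$, and $R_{n+1}'=0$ if $n<\tau_0$ or $n\ge\zeta$. On the event $\{n<\zeta,\ \tau_l\le n<\tau_{l+1}\}$ we have
$$
 R_{n+1}'\le\frac{\sum_{i\in I_n\setminus I_n'}X_i}{\sum_{i\in I_n}X_i}+\frac2{k_l}\sum_{i\in I_n'}U_i .
$$
By exchangeability, the conditional expectation of the first term given $\cF_n$ is at most $D_n/Z_n=R_n'$. Hence, in all cases,
$$
 \ex[R_{n+1}'\mid\cF_n]\le R_n'+2\eta^2\sum_{l\ge0}\frac{Z_n}{k_l}\one_{\{\tau_l\le n<\tau_{l+1}\}} .
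$$
Stop at the earliest of $\tau_{j+1}$, the first $n$ with $R_n'>\theta_j$, and a deterministic time, and let the latter tend to infinity. This gives
$$
 \theta_j\,\pr[R_n'>\theta_j\text{ for some }n\le\tau_{j+1}]\le2\eta^2\sum_{l=0}^j\frac{G_1(k_{l+1})}{k_l}\le C(j+1)\eta^2 .
$$
So the probability that (a) and (b) hold but (c) fails is at most $C\eta\sum_j(j+1)2^{-j/4}\le C\eta$.

If (c) holds and $\tau_J<\infty$, then $Y_{\tau_J}\ge k_J/2$. By Lemma \ref{lem:fall} for $Y$, the probability that (c) holds but (d) fails is at most $2/k_J\le2\eta$.

\medskip\noindent
\emph{Step 3: The time spent by the surplus individuals.} We claim that
\begin{equation}\label{eq:surplus}
 \sigma^2\sum_{n=0}^\infty\ex\big[D_n\one_{\{D_n\le t_j,\ n<\tau_{j+1}\}}\big]\le Ck_jt_j\eta^2 .
\end{equation}
For $i\in I_l'$, call the $U_i$ surplus children of $i$, together with their descendants, a family. Given $\cF_{l+1}$, it evolves as a Galton--Watson process with offspring law $\mu$ and $U_i$ ancestors. Every surplus individual belongs to exactly one family. On the event in \eqref{eq:surplus}, each family has at most $t_j$ members in generation $n$, and each family present stems from a generation $l$ with $Z_l<k_{j+1}$. The left-hand side of \eqref{eq:surplus} is therefore at most
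$$
 G_1(k_{j+1})\,\sigma^2\,\ex\big[G_U(t_j)\one_{\{U>0\}}\big]\le Ck_jt_j\,\ex\big[(U+y)\one_{\{U>0\}}\big].
$$
Here we used \eqref{eq:green}, \eqref{eq:green2} and $t_j\ge y$. Now \eqref{eq:small} gives \eqref{eq:surplus}.

\medskip\noindent
\emph{Step 4: The Lotka--Nagaev estimator.} Assume (a)--(d). If $n<\tau_0$, then $\mL_{n+1}(Z)=\mL_{n+1}(Y)$. If $n\ge\tau_0$, then $Y_n>0$ and
\begin{equation}\label{eq:LN}
 \mL_{n+1}(Z)-\mL_{n+1}(Y)=\frac1{Z_n}\sum_{i\in I_n}U_i+\Delta_n,\qquad
 \Delta_n:=\frac1{Z_n}\sum_{i\in I_n}\xi_i-\frac1{Y_n}\sum_{i\in I_n'}\xi_i .
\end{equation}
We bound the unconditional probabilities that these terms are large.

For $k\in\N$, the inequality $\sum_{i\le k}U_i>\eta k$ implies $\sum_{i\le k}(U_i\wedge\eta k)\ge\eta k$. Since $\ex[U]\le\eta/2$, Chebyshev's inequality yields
$$
 \pr\big[\overline U_k>\eta\big]\le\frac{4k\,\ex[(U\wedge\eta k)^2]}{\eta^2k^2}=4\,\ex\Big[k\,\frac{(U/\eta)^2}{(k\vee(U/\eta))^2}\Big].
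$$
Apply the second bound in \eqref{eq:green2} with $t=u/\eta$ and integrate over $u$ with respect to the law of $U$. We obtain
\begin{equation}\label{eq:U}
 \sum_{n}\pr\Big[\sum_{i\in I_n}U_i>\eta Z_n\Big]\le C\,\ex[U]/\eta\le C\eta .
\end{equation}

For $0\le j<J$ consider the $\cF_n$-measurable event
$$
 H_{j,n}:=\{\tau_j\le n<\tau_{j+1},\ Z_n>k_j/2,\ R_n\le\theta_j\}.
$$
On this event $Y_n\ge k_j/4$ and $D_n\le t_j$. Given $\cF_n$, the variable $\Delta_n$ is then a linear combination of the independent centred variables $\xi_i$, $i\in I_n$, with coefficients bounded in absolute value by $4/k_j$. Its conditional variance is
$$
 v_n=\frac{\sigma^2D_n}{Y_nZ_n}\le\frac{8\sigma^2D_n}{k_j^2}\le\frac{8Myt_j}{k_j^2}.
$$
Consequently, on $H_{j,n}$,
$$
 \ex[\Delta_n^4\mid\cF_n]\le3v_n^2+\Big(\frac{4y}{k_j}\Big)^2v_n\le C\,\frac{yt_j}{k_j^4}\,\sigma^2D_n .
$$
Markov's inequality and \eqref{eq:surplus} give
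\begin{equation}\label{eq:mid}
 \sum_n\pr\big[H_{j,n}\cap\{|\Delta_n|>\eta\}\big]\le C\,\frac{yt_j^2}{\eta^2k_j^3}\le C\,2^{-j/2}\eta ,
\end{equation}
which is summable in $j$.

For the generations $n\ge\tau_J$ we treat the two averages in $\Delta_n$ separately. By Chebyshev's inequality and \eqref{eq:green2} with $t=k_J/4$,
\begin{equation}\label{eq:late}
 \sum_n\pr\Big[Z_n>\frac{k_J}4,\ \Big|\sum_{i\in I_n}\xi_i\Big|>\eta Z_n\Big]\le\frac{\sigma^2}{\eta^2}\sum_n\ex\Big[\frac{\one_{\{Z_n>k_J/4\}}}{Z_n}\Big]\le\frac{C\sigma^2}{\eta^2k_J}\le C\eta .
\end{equation}
The same holds with $(Y_n,I_n')$ in place of $(Z_n,I_n)$.

Under (a)--(d), for every $n\ge\tau_0$ either some $H_{j,n}$ with $j<J$ occurs, or $Z_n\ge Y_n>k_J/4$. Thus Step 2 and \eqref{eq:LN}--\eqref{eq:late} show that $\sup_n|\mL_n(Z)-\mL_n(Y)|\le3\eta$ with probability at least $1-C\eta$.

\medskip\noindent
\emph{Step 5: The Harris estimator.} Let $T_n':=\sum_{l<n}Y_l$ and $S_l:=\sum_{i\le l}\xi_i$. Let $S_l^*$ be the sum of the $\xi_i$ over the surplus individuals $i\le l$. For $n\ge1$,
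\begin{align}
 \mH_n(Z)-\mH_n(Y)&=\overline U_{T_n}+\frac{S_{T_n}}{T_n}-\big(\mH_n(Y)-\ex[B]\big)\label{eq:H1}\\
 &=\overline U_{T_n}+\frac{S_{T_n}^*}{T_n'}-\frac{T_n-T_n'}{T_n'}\,\frac{S_{T_n}}{T_n}.\label{eq:H2}
\end{align}
By \eqref{eq:doob}, $\sup_l\overline U_l\le\eta$ outside an event of probability at most $\eta$. We work on the event where this bound and (a)--(d) hold, and distinguish three ranges of $T_n$.

If $T_n<k_0$, then $n\le\tau_0$ and the two estimates coincide.

Next suppose that $k_j\le T_n<k_{j+1}$ with $0\le j<J$. Then $n\le\tau_{j+1}$. So (c) gives $T_n-T_n'\le\theta_jT_n\le t_j$ and $T_n'\ge T_n/2$. Let $\chi_i$ be the indicator of the event that $i\le k_{j+1}$ and $i$ is among the first $\lfloor t_j\rfloor$ surplus individuals. It is determined by the triples with index less than $i$. Hence $L_l:=\sum_{i\le l}\chi_i\xi_i$ is a martingale, and $S_{T_n}^*=L_{T_n}$ in the present range. By \eqref{eq:H2}, the estimates differ by at most $5\eta$ provided that
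\begin{equation}\label{eq:two}
 \max_{l\le k_{j+1}}|S_l|\le2^{-j/4}k_j\qquad\text{and}\qquad\max_l|L_l|\le\eta k_j .
\end{equation}
By Kolmogorov's inequality, the first condition fails with probability at most
$$
 \sigma^2k_{j+1}2^{j/2}/k_j^2\le C2^{-j/2}\eta.
$$
For the second we use the Burkholder--Rosenthal inequality \cite[Theorem 21.1]{Bu}. It states that a martingale $L$ with $L_0=0$ and predictable quadratic variation $\langle L\rangle$ satisfies
$$
 \ex\big[\sup_l|L_l|^4\big]\le c\Big(\ex\big[\langle L\rangle_\infty^2\big]+\sum_l\ex|L_l-L_{l-1}|^4\Big)
$$
with an absolute constant $c$. The number $N:=\sum_i\chi_i$ is at most $t_j$. It vanishes unless $U_i>0$ for some $i\le k_{j+1}$, so $\pr[N>0]\le k_{j+1}\eta^2/y=2^{j+1}\eta$. Therefore
$$
 \pr\big[\max_l|L_l|>\eta k_j\big]\le c\,\frac{\sigma^4\ex[N^2]+y^2\sigma^2\ex[N]}{(2^jy)^4}\le C\,\frac{y^2t_j^2\,2^j\eta}{(2^jy)^4}\le C\,2^{-j/2}\eta .
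$$
Thus \eqref{eq:two} holds for all $j<J$ outside an event of probability at most $C\eta$.

Finally suppose that $T_n\ge k_J$, and let $n_1\le n$ be the first index with $T_{n_1}\ge k_J$. Then $n_1-1\le\tau_J$, so (c) gives $T_n'\ge T_{n_1}'\ge T_{n_1}/2\ge k_J/2$. By \eqref{eq:doob},
$$
 \pr\Big[\sup_{l\ge k_J/2}|S_l|/l>\eta\Big]\le\frac{2\sigma^2}{\eta^2k_J}\le C\eta .
$$
The same bound holds for the probability that $|\mH_n(Y)-\ex[B]|>\eta$ for some $n$ with $T_n'\ge k_J/2$. Indeed, this event depends on $Y$ alone, so we may compute its probability in the representation \eqref{eq:bfs} for the law $\lambda$. Outside these two events, \eqref{eq:H1} is at most $3\eta$ in absolute value.

Altogether, $\sup_n|\mH_n(Z)-\mH_n(Y)|\le5\eta$ with probability at least $1-C\eta$.
\end{proof}

\section{Proofs of Theorems \ref{thm:rate} and \ref{thm:char}}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
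(i) We may assume $\delta>0$. Put $W:=w_\mu(\delta)+w_\nu(\delta)$, and let $y$ be the smallest positive integer with $\max\{\bar\mu(y),\bar\nu(y)\}\le\delta$. Then $\max\{\bar\mu(k),\bar\nu(k)\}\ge\delta$ for $0\le k<y$. For $k\ge1$ this holds by minimality, and for $k=0$ because $\delta\le1-\min\{\mu(0),\nu(0)\}$. From the definition of $w_\mu$ and $w_\nu$ we conclude that
$$
 y\delta\le W\qquad\text{and}\qquad\sum_{k\ge y}\big(\bar\mu(k)+\bar\nu(k)\big)\le W .
$$
Take $X$ and $X'$ with laws $\mu$ and $\nu$ and $\pr[X\ne X']=\delta$. Let $B:=X\wedge X'\wedge y$, with law $\lambda$. Then
$$
 \ex[X-B]\le\ex[(X-y)^+]+y\delta\le2W,\qquad y\,\pr[X\ne B]\le2y\delta\le2W,
$$
and likewise for $X'$. Theorem \ref{thm:coupling} with $\eta=2\sqrt W$ bounds both $\rho_e^*(\mu,\lambda)$ and $\rho_e^*(\nu,\lambda)$ by $C\sqrt W$. The triangle inequality completes the proof of (i).

(ii) The upper bound follows from (i) with $M=w(1)$. For the lower bound, note that $w(u)\ge3u$ by concavity. Put
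$$
 x:=\lfloor w(\delta)/\delta\rfloor\ge3,\qquad\gamma:=\delta/3,\qquad\mu:=\delta_2,\qquad\nu:=(1-\gamma)\delta_2+\gamma\delta_x .
$$
Then $\dtv(\mu,\nu)\le\delta$ and $w_\mu(u)\le w_\nu(u)=2u+(x-2)\min\{u,\gamma\}$. For $u\le\delta$ the last expression is at most $xu\le w(u)$. For $u\ge\delta$ it is at most $\frac23w(u)+\frac13w(\delta)\le w(u)$. So $\mu,\nu\in\cN(w,a)$, and both means are at least $2$. Also, $x-2\ge(x+1)/4\ge w(\delta)/(4\delta)$.

Let $\eta:=\min\{1,\sqrt{w(\delta)}\}$. Since $\eta\ge\sqrt\delta\ge\delta$, there is $n\in\N$ such that $k:=2^{n-1}$ satisfies $\eta/(2\delta)<k\le\eta/\delta$. Under $\pr^\mu$ we have $e_n=2$. For the law $\nu$, consider the event that all individuals of generations $0,\ldots,n-1$ have two children, except for exactly one of the $k$ individuals of generation $n-1$. These generations contain fewer than $2k$ individuals, so the event has probability at least
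$$
 k\gamma(1-\gamma)^{2k}\ge k\gamma(1-2k\gamma)\ge\frac\eta6\cdot\frac13 .
$$
On this event both estimators satisfy
$$
 e_n-2\ge\frac{x-2}{2k}\ge\frac{w(\delta)}{8\eta}\ge\frac\eta8 .
$$
Testing the Prohorov distance with the set $[2+\eta/8,\infty)$ gives $\rho_e(\mu,\nu)\ge\eta/18$.
\end{proof}

Theorem \ref{thm:char} will follow from a statement about sequences, in which the limit is allowed to have infinite mean.

\begin{lemma}\label{lem:seq}
Let $\mu_j\in\cP_1$ and $\mu_j\to\mu\in\cP$. Let {\rm(E)} denote the condition that $\{\mu_j:j\in\N\}$ is essentially uniformly integrating.
\begin{itemize}
\item[(i)] If $\rho_e(\mu_j,\mu)\to0$ for one of the two estimators, then {\rm(E)} holds.
\item[(ii)] If {\rm(E)} holds and $\mu\ne\delta_1$, then $\rho_e^*(\mu_j,\mu)\to0$ for both estimators.
\item[(iii)] If {\rm(E)} holds and $\mu=\delta_1$, then $\rho_{\mH}^*(\mu_j,\mu)\to0$. In this case $\rho_{\mL}(\mu_j,\mu)\to0$ if and only if $s_{\mu_j}\to1$.
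\end{itemize}
\end{lemma}

\begin{proof}
(i) Fix $\varepsilon>0$. Finite subsets of $\cP_1$ are uniformly integrating, so we may assume that $s_{\mu_j}\ge\varepsilon$ for infinitely many $j$, and discard all other $j$. By Lemma \ref{lem:cont}(ii) we have $s_\mu\ge\varepsilon$. All means involved are thus at least $1$, and Lemma \ref{lem:lower} gives
$$
 \rho_e(\mu_j,\mu)\ge\min\{\varepsilon,|m_{\mu_j}-m_\mu|\}.
$$
Hence $m_\mu<\infty$ and $m_{\mu_j}\to m_\mu$. By Scheff\'e's lemma $\sum_kk|\mu_j(k)-\mu(k)|\to0$, so the sequence is uniformly integrating.

Under (E), every subsequence has a further subsequence that is uniformly integrating or satisfies $s_{\mu_j}\to0$. For (ii) and the first claim of (iii) it suffices to treat these two cases.

(ii) If $(\mu_j)$ is uniformly integrating, then by Remark \ref{rem:env} some class $\cN(w,a)$ contains $\mu$ and all but finitely many $\mu_j$. So Theorem \ref{thm:rate} applies. If $s_{\mu_j}\to0$, then $m_\mu\le1$ by Lemma \ref{lem:cont}(ii). Since $\mu\ne\delta_1$, this means $s_\mu=0$. Lemma \ref{lem:cont}(i) then provides couplings under which the entire processes agree with probability tending to one.

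(iii) Under $\pr^{\delta_1}$ all estimates equal $1$. For $\nu\in\cP_1$ put $\kappa(\nu):=\sum_k|k-1|\nu(k)=m_\nu-1+2\nu(0)$. Then
\begin{equation}\label{eq:one}
 \rho_{\mH}^*(\nu,\delta_1)\le\sqrt{\kappa(\nu)},\qquad q_\nu\le\rho_{\mL}(\nu,\delta_1)\le q_\nu+\sqrt{\kappa(\nu)} .
\end{equation}
The first inequality follows from \eqref{eq:doob}, and the second from $\pr^\nu[\mL_n=0]\to q_\nu$. The third follows from Markov's inequality, since $\ex^\nu[|\mL_n-1|\one_{\{Z_{n-1}>0\}}]\le\kappa(\nu)$.

If $(\mu_j)$ is uniformly integrating, then $\kappa(\mu_j)\to0$, so $\rho_{\mH}^*(\mu_j,\delta_1)\to0$. If $s_{\mu_j}\to0$, we condition on extinction. This changes the law of the process by $s_{\mu_j}$ in total variation. The new offspring law $\mu_j^\circ$ has mean at most $1$ and satisfies $\mu_j^\circ(1)=\mu_j(1)$, so $\kappa(\mu_j^\circ)\le2(1-\mu_j(1))$. Therefore
$$
 \rho_{\mH}^*(\mu_j,\delta_1)\le s_{\mu_j}+\sqrt{2(1-\mu_j(1))}\longrightarrow0 .
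$$
The last claim follows from \eqref{eq:one}, because (E) and $s_{\mu_j}\to1$ together imply that $(\mu_j)$ is uniformly integrating.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
We begin with an observation about (B$^*$):
\begin{equation}\label{eq:star}
 \nu\ne\delta_1,\quad\mu_j\to\delta_1\quad\Longrightarrow\quad\rho_{\mL}^*(\nu,\mu_j)\ge1/2\quad\text{for all large }j.
\end{equation}
To see this, choose $n$ with $\nu(1)^n\le1/4$. For large $j$ we have $\mu_j(1)^n\ge3/4$. Under any coupling, with probability at least $1/2$, the process with law $\pr^{\mu_j}$ stays at $1$ up to time $n$ and the other one does not. When the latter first leaves $1$, the two estimates differ by at least $1$. This proves \eqref{eq:star}.

It follows that uniform pathwise robustness of $\mL$ implies (B$^*$). Taking $\mu_j=\delta_1$, we see that pathwise robustness of $\mL$ implies (B$^*$) if $\delta_1\in\cN$. Conversely, under (B$^*$) a sequence in $\cN$ that tends to $\delta_1$ is eventually equal to $\delta_1$.

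Robustness means that $\rho_e(\mu_j,\mu)\to0$ whenever $\mu_j\to\mu$ in $\cN$, and pathwise robustness means the same for $\rho_e^*$. Parts (i) and (ii) therefore follow from Lemma \ref{lem:seq}, Lemma \ref{lem:cont}(iv) and the preceding paragraph.

We turn to (iii), and first assume that $\cN$ is tight. For sufficiency, let $\mu_j,\nu_j\in\cN$ with $\dtv(\mu_j,\nu_j)\to0$. Every subsequence has a further subsequence along which $\mu_j$ and $\nu_j$ have a common limit $\mu\in\cP$. Under the stated conditions, Lemma \ref{lem:seq}, Lemma \ref{lem:cont}(iv) and the observation on (B$^*$) show that both approach $\mu$ in the relevant distance, $\rho_e$ or $\rho_e^*$. By the triangle inequality, the distance between $\mu_j$ and $\nu_j$ tends to zero.

For necessity, suppose that $e$ is uniformly robust, and let $\mu_j\in\cN$ with $\mu_j\to\mu\in\cP$. Applying Lemma \ref{lem:cont}(i) for each fixed $n$ gives
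$$
 \rho_e(\mu_j,\mu)\le\liminf_{l\to\infty}\rho_e(\mu_j,\mu_l).
$$
By uniform robustness, the right-hand side tends to zero as $j\to\infty$. So every weakly convergent sequence in $\cN$ satisfies (E). For $e=\mL$ we also obtain (B), by Lemmas \ref{lem:seq}(iii) and \ref{lem:cont}(iv). If $\cN$ were not essentially uniformly integrating, there would be $\varepsilon>0$ and $\mu_j\in\cN$ with $s_{\mu_j}\ge\varepsilon$ and $\sum_{k>j}k\mu_j(k)\ge\varepsilon$. By tightness this sequence has a convergent subsequence, and that subsequence violates (E). As the necessity of (B$^*$) was shown above, (iii) holds for tight sets.

Finally, let $\cN$ be convex and not tight. Then it contains laws $\nu_j$ with $1<m_{\nu_j}\to\infty$. The laws
$$
 \mu_j:=(1-m_{\nu_j}^{-1})\,\nu_1+m_{\nu_j}^{-1}\,\nu_j\in\cN
$$
converge to $\nu_1$, and their means converge to $m_{\nu_1}+1$. By Lemma \ref{lem:cont}(ii) their survival probabilities are bounded away from zero, so (E) fails. Hence $\cN$ is not essentially uniformly integrating, and by Lemma \ref{lem:seq}(i) neither estimator is robust. Both sides of each equivalence in (iii) are thus false.
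\end{proof}

\section{Extension to several ancestors}\label{sec:z0}

Let the process start from a fixed number $z_0\in\N$ of individuals, and keep the notation $s_\mu$ and $q_\mu$ for a single ancestor. Theorem \ref{thm:char} remains true as stated. Theorem \ref{thm:rate} remains true if $C$ may depend on $z_0$ and $1/18$ is replaced by $1/(18z_0)$. We list the changes in the proofs.

The survival probability is now $1-q_\mu^{z_0}\in[s_\mu,z_0s_\mu]$, so Lemmas \ref{lem:cont} and \ref{lem:lower} still hold. Estimate \eqref{eq:green} already covers all initial states. The bounds in \eqref{eq:green2} and in Lemma \ref{lem:fall} acquire a factor $z_0$. With $Y_0=Z_0=z_0$, and with $G_{z_0}$ in place of $G_1$, the proof of Theorem \ref{thm:coupling} is then unchanged. This gives the upper bounds.

For the lower bound take $k=z_02^{n-1}$. The required choice of $n$ is possible when $\delta\le z_0^{-2}$, since then $\eta/\delta\ge z_0$. For larger $\delta$, apply this case to $\delta/z_0^2$ and use $w(\delta/z_0^2)\ge w(\delta)/z_0^2$.

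In \eqref{eq:one}, $q_\nu$ becomes $q_\nu^{z_0}$, and conditioning on extinction costs at most $z_0s_{\mu_j}$ in total variation. In \eqref{eq:star} one considers the event $Z_0=\cdots=Z_n=z_0$. For $\nu\ne\delta_1$ its probability tends to zero as $n\to\infty$, and at the first departure from $z_0$ the Lotka--Nagaev estimate differs from $1$ by at least $1/z_0$. So \eqref{eq:star} holds with $1/(2z_0)$ in place of $1/2$, and the rest of Section \ref{sec:proofs} applies without change.

\end{document}
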